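# Time-Bounded Opacity for Probabilistic Timed Automata: Protection Is Approximable, Disclosure Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the opacity of probabilistic timed automata up to a time bound. The observer records visible events with their exact dates, and the scheduler sees the whole run. Guards compare clocks with integers, and time strictly increases between transitions. The *disclosure* is the optimal probability of revealing the secret, and the *protection* is the optimal probability of completing a run without revealing it. We prove that disclosure cannot be approximated, even with one clock and time bound 2. Our main result is that protection can be approximated to any precision, for any number of clocks and any time bound, although deciding whether it exceeds a threshold is undecidable. More generally, we approximate the maximal probability of meeting a time-bounded specification given by a nondeterministic timed automaton with hidden transitions. We also show that almost-sure opacity, almost-sure disclosure and almost-sure protection are decidable.

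## 1. Introduction

A system is opaque when every secret execution has an alibi, that is, a non-secret execution that looks the same to an observer [7]. Bérard, Chatterjee and Sznajder [4] measured the failure of opacity in a Markov decision process (MDP) by the probability of the runs without an alibi, maximised over schedulers. They showed that this value is computable for ω-regular secrets when the scheduler has complete observation. They closed by asking about probabilistic timed systems with an explicit time bound, and suggested that work on time-bounded verification, such as [6], could give decidability.

The non-probabilistic theory supports this suggestion. Timed opacity is undecidable [8], but language inclusion for timed automata is decidable over bounded time [16], and so is a time-bounded form of opacity [2]. Bounding the number of observations also restores decidability [3]. For probabilistic timed automata (PTAs) [14], verification is decidable against deterministic timed automata, and undecidable over unbounded time against nondeterministic ones [11]. Opacity involves the nondeterministic case, because an alibi has to be guessed. We know of no algorithm for optimal probabilities in this case, even over bounded time.

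We answer the question of [4] for PTAs whose schedulers have complete observation. The answer depends on the side that the scheduler takes.

- If it helps the observer, the time bound does not suffice. The three problems of [4] that concern the value or its limit are undecidable, and the value cannot be approximated (Theorem 5).
- If it protects the secret, the optimal value can be approximated to any precision (Theorem 11 and Corollary 14). This is our main result. It holds for any specification given by a nondeterministic timed automaton. Exact comparison with a threshold is undecidable (Theorem 15).
- The almost-sure problems are decidable on both sides (Theorem 16).

An asymmetry between maximising and minimising disclosure was found in [5], for untimed MDPs and an observer who knows the scheduler. Ours has a different cause. A time bound does not limit the number of transitions, and the dates used in one time unit form an unbounded memory that the next unit can consult. A scheduler that must destroy every alibi can be forced to consult all of this memory. A scheduler that needs one alibi depends on only a few dates, but it learns which ones only at the end of the run. The core of the paper, Theorem 6, shows that it can nevertheless come within $\varepsilon$ of the optimum with a computable number of transitions.

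Several ingredients are borrowed. Stacking the unit intervals comes from [16], and backward induction over them from [13]. Detecting an imperfect copy with a clock goes back to [1]. Our profiles are a form of the Schützenberger product, ordered as in the theory of polynomial closure [18]. We also use Colcombet's version [9] of Simon's factorisation forest theorem [19].

Section 2 fixes the models and Section 3 states the problems. Section 4 contains the results and their proofs, and Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Automata

A probabilistic finite automaton (PFA) $\mathcal F$, with rational probabilities and one initial state, accepts each finite word $w$ with a probability $\mathcal F(w)$. Its *value* is $\sup_w\mathcal F(w)$. It is undecidable whether the value exceeds $1/2$ [17], and whether it equals $1$ [12]. For each rational $0<\varepsilon<1/2$, no algorithm separates value at least $1-\varepsilon$ from value at most $\varepsilon$ [10, 15].

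The *cuts* of a word of length $n$ are $0,\dots,n$, where cut $i$ follows the $i$-th letter.

**Theorem 1 ([9]).** *Let $\psi$ be a morphism from words to a finite monoid $Q$. The cuts of any word can be given levels in $\{1,\dots,|Q|\}$ with the following property. If $c_0<\dots<c_m$ have the same level, and no cut between $c_0$ and $c_m$ has a higher level, then the factors between $c_i$ and $c_j$, for $i<j$, all have the same idempotent image under $\psi$.*

### 2.2. Probabilistic systems

An MDP has a finite set $S$ of states, each with a finite and possibly empty set of actions. An action is a rational distribution on $\Lambda\times S$, where $\Lambda$ is a finite set of labels. A *path* is a finite sequence of consecutive outcomes of positive probability.

Let $\Gamma$ be a finite alphabet of visible letters, and let $\tau$ be a hidden letter. A *guard* over a set $X$ of clocks is a Boolean combination of constraints $x<c$ and $x\le c$, with $x\in X$ and $c\in\mathbb N$.

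**Definition 2 (PTA).** A PTA consists of a finite set $\mathit{Loc}$ of locations, an initial location, a finite set $X$ of clocks, a *final guard* for each location, and finitely many edges $(\ell,g,\delta)$. Here $\ell$ is a location, $g$ is a guard, and $\delta$ is a rational distribution on $(\Gamma\cup\{\tau\})\times2^X\times\mathit{Loc}$.

A *transition* is an edge together with an outcome of positive probability. It emits a letter, resets some clocks and changes the location.

Fix an integer time bound $T\ge1$. A *run* is a finite sequence of consecutive transitions from the initial location, taken at dates $0\le t_1<\dots<t_n<T$ at which their guards hold. Clocks start at $0$ and grow at rate $1$. A run is *complete* if the final guard of its last location holds at time $T$. The usual upper-bound invariants can be encoded in the guards and final guards. The *observation* of a run is the sequence of its visible letters with their dates.

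A *timed automaton* $\mathcal N$ is a PTA whose probabilities are ignored. Its language $L(\mathcal N)$ is the set of observations of its complete runs.

A *scheduler* $\sigma$ maps each run either to a later date below $T$ and an edge enabled at that date, or to the decision to idle until $T$. For a set $\Psi$ of runs, $\mathbf P_\sigma(\Psi)$ is the probability that the scheduler eventually idles after a run of $\Psi$. Executions with infinitely many transitions thus count as failures. Randomising among schedulers does not raise $\sup_\sigma\mathbf P_\sigma(\Psi)$.

## 3. Opacity and disclosure

Let $\mathcal A$ be a PTA with a set of secret locations. A run is *secret* if it ends in one of them. An *alibi* for a run is a complete non-secret run with the same observation.

**Definition 3 (Disclosure and protection).** Let $\mathit{Leak}$ be the set of complete runs without an alibi, and $\mathit{Safe}$ the set of complete runs with one. We set
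$$\mathrm{PD}(\mathcal A,T)=\sup_\sigma\mathbf P_\sigma(\mathit{Leak}),\qquad \mathrm{PP}(\mathcal A,T)=\sup_\sigma\mathbf P_\sigma(\mathit{Safe}).$$

**Remark 4.** The first value is the time-bounded version of the probabilistic disclosure of [4]. The second requires completion, so that a scheduler cannot protect the secret by blocking time. Suppose that every run can be completed almost surely by some scheduler. Then $1-\mathrm{PP}$ is the infimum of $\mathbf P_\sigma(\mathit{Leak})$ over the schedulers that complete almost surely. Indeed, any scheduler can be truncated at an arbitrarily small loss and then continued by a completing one.

We consider the five problems of [4], followed by three problems about protection.

1. *Value:* compute or approximate $\mathrm{PD}$.
2. *General disclosure:* given a rational $\delta$, is $\mathrm{PD}>\delta$?
3. *Almost-sure opacity:* is $\mathrm{PD}=0$?
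4. *Limit disclosure:* is $\mathrm{PD}=1$?
5. *Almost-sure disclosure:* is $\mathbf P_\sigma(\mathit{Leak})=1$ for some $\sigma$?
6. *Protection value:* approximate $\mathrm{PP}$.
7. *General protection:* given a rational $\delta$, is $\mathrm{PP}>\delta$?
8. *Almost-sure protection:* is $\mathbf P_\sigma(\mathit{Safe})=1$ for some $\sigma$?

## 4. Results

### 4.1. Schedulers that help the observer

**Theorem 5.** *From a PFA $\mathcal F$ one can build a one-clock PTA $\mathcal A$, with all final guards true, such that $\mathrm{PD}(\mathcal A,2)$ is the value of $\mathcal F$. Hence general disclosure and limit disclosure are undecidable, and $\mathrm{PD}$ cannot be approximated within any fixed error below $1/2$.*

*Proof.* Two hidden edges with guard $x=0$ lead from the initial location to two components, $\mathcal P$ and $\mathcal N$.

The component $\mathcal P$ never resets $x$. While $x<1$, it emits letters of $\mathcal F$ chosen by the scheduler, followed by $\#$. Once $x>1$, it simulates $\mathcal F$ on letters chosen by the scheduler, and emits these letters. From an accepting state it may emit a second $\#$ and enter the only secret location, which has no outgoing edge.

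A *mismatch* is a date $t\in(0,1)$ such that the observation differs at $t$ and $t+1$, where the absence of a letter counts as a symbol. The component $\mathcal N$ emits arbitrary letters and guesses a mismatch. At a date $t<1$ it resets $x$, on a visible or hidden transition, and remembers the letter. When $x=1$ it takes a transition with a different letter, which may be $\tau$. It may emit a second $\#$ only on this transition or later.

Suppose that the observation of a secret run has a mismatch. Then it has one with $t+1$ no later than the second $\#$. This is clear if the two $\#$ have the same fractional part, and otherwise the smaller fractional part is such a mismatch. So a secret run has an alibi exactly when its observation has a mismatch.

In $\mathcal P$, the first time unit involves no randomness and produces a word $w\#$. To disclose the secret, the scheduler must repeat this word exactly one unit later. This succeeds with probability $\mathcal F(w)$. The facts of Section 2.1 give the consequences. ∎

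### 4.2. MDPs played along a word

This subsection involves no clocks. In the application, a word will record the earlier time units, and an MDP will describe the current one.

Let $\mathcal E$ be an MDP with states $S$, labels $\Lambda$ and least positive probability $p$. Let $\mu:\Lambda^*\to M$ be a morphism onto a finite monoid, such that only the empty word has value $1$. The *value* of a path is the image of its word of labels. Let $\nu:A^*\to M'$ be a morphism to a finite monoid, where $A$ is a finite alphabet.

A *board* is a word $w\in A^n$. A *strategy* visits the positions $1,\dots,n$ in order. At each position it either passes or plays an action of the current state, which we call an *event*. Strategies are deterministic and know the board and the past. A *play* produces a word $u\in(\Lambda\cup\{\circ\})^n$, where $\circ$ denotes a pass and $\mu(\circ)=1$.

The *type* of positions $i_1<\dots<i_k$, called its *points*, is
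$$d_0,\ (w_{i_1},u_{i_1}),\ d_1,\ \dots,\ (w_{i_k},u_{i_k}),\ d_k .$$
Here $d_0,\dots,d_k$ are the pairs $(\nu(w'),\mu(u'))$ for the $k+1$ factors $(w',u')$ left when the points are removed.

Fix $K\ge1$, and let $\Theta$ be the finite set of all such sequences with $0\le k\le K$. The *profile* of a play is the set of types in $\Theta$ that occur in it. Choosing one occurrence of each type gives a set of at most $K^*=K|\Theta|$ positions, the *anchors* of the play.

Two types are multiplied by concatenating them and multiplying the two adjacent pairs. The product of two subsets of $\Theta$ consists of all products with at most $K$ points. This product is associative and monotone for inclusion. The profile of a concatenation is the product of the profiles.

The *bare profile* of a play is the singleton $\{(\nu(w),\mu(u))\}$ formed by its type without points. It is contained in the profile, and it is multiplicative too.

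A *payoff* is a function $f:S\times2^\Theta\to[0,1]$ that is nondecreasing in its second argument. It is applied to the final state and the profile.

**Theorem 6.** *From $\mathcal E,\mu,\nu,K$ and a rational $\varepsilon>0$, one can compute $B$ with the following property. For every board, initial state, payoff $f$ and strategy $\sigma$, some strategy $\sigma'$ with at most $B$ events on each play satisfies $\mathbf E_{\sigma'}f\ge\mathbf E_\sigma f-\varepsilon$.*

We need four lemmas. A *stopping strategy* may end the play at any cut $j$. It then collects $G(j,s,\xi)$, where $s$ and $\xi$ are the current state and profile, and each $G(j,\cdot,\cdot)$ is a payoff.

**Lemma 7.** *If Theorem 6 holds for $\mathcal E$ and $\mu$, for all $A,\nu,K,\varepsilon$, then it also holds for them with stopping strategies.*

*Proof.* A strategy that stops at once has no event, so assume that $\sigma$ does not. Round $G$ down to multiples of $\varepsilon$. Add the function $G(j,\cdot,\cdot)$ to the letter at position $j$, as a colour ignored by $\nu$. There are finitely many colours. On the coloured board, use types with up to $K^*+1$ points.

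Consider a type with at least one point, whose last pair has second component $1$. This says that no event follows its last point $j$. By forgetting points, we read from this type a subset of the original profile of the first $j$ positions. We obtain that whole profile if the points include its anchors. Score the type by applying the colour of $j$ to the final state and this subset.

Let $f$ be the best score of a type in the profile, or $0$ if no type has a score. This is a payoff. Completed by passes, $\sigma$ obtains from $f$ at least what it obtained from the rounded $G$.

Let $\sigma'$ be given by Theorem 6. It is deterministic, so the rest of the play is known as soon as its last event has occurred. It can therefore stop just after the last point of a best type, where it collects at least $f$. The total loss is at most $2\varepsilon$. ∎

Let $\sigma$ be a strategy, and let stopping times $0=J_0\le\dots\le J_r=n$ cut its plays into *phases*. Write $s_k$ for the state at $J_k$. Suppose that phase $k$ is *credited* with a subset $\chi_k$ of its profile, determined by the play up to $J_k$.

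Phase $k$ is *$(B,\varepsilon)$-replaceable* if the following holds for every history up to $J_{k-1}$ and every $G$. Put $\xi=\chi_1\cdots\chi_{k-1}$. Then some stopping strategy with at most $B$ events, started at $J_{k-1}$ in state $s_{k-1}$, satisfies
$$\mathbf E\,G(j,s,\xi\xi')\ \ge\ \mathbf E_\sigma\big[G(J_k,s_k,\xi\chi_k)\mid\text{history}\big]-\varepsilon,$$
where $j,s,\xi'$ are its final cut, state and profile.

**Lemma 8.** *If all $r$ phases are $(B,\varepsilon)$-replaceable, then for every payoff $f$ some strategy with at most $rB$ events obtains at least $\mathbf E_\sigma f(s_r,\chi_1\cdots\chi_r)-r\varepsilon$. This also holds if the available actions depend on the position.*

*Proof.* Consider the strategies that start at cut $j$ in state $s$, play to the end and use at most $(r-k)B$ events. Let $W_k(j,s,\xi)$ be their best expectation of $f(s',\xi\xi')$, where $s'$ and $\xi'$ are their final state and profile. Each $W_k(j,\cdot,\cdot)$ is a payoff, and $W_r(n,\cdot,\cdot)=f$. Replaceability with $G=W_k$ gives
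$$W_{k-1}(J_{k-1},s_{k-1},\chi_1\cdots\chi_{k-1})\ge\mathbf E_\sigma\big[W_k(J_k,s_k,\chi_1\cdots\chi_k)\mid\text{history}\big]-\varepsilon .$$
Take expectations and sum over $k$. ∎

By monotonicity, the following phases are replaceable whatever their credit, for every $\varepsilon$ and a computable $B$:

- **(P1)** a phase with at most one event;
- **(P2)** a phase played within an MDP for which Theorem 6 is known, by Lemma 7;
- **(P3)** a phase whose end is known when it starts, and which covers an interval on which the conclusion of Theorem 6 is known.

**Lemma 9.** *Let $b=K^*+(K^*+1)|S||M|$. For every play there is a play on the same board, with the same initial and final states, that has at most $b$ events and a profile containing the original one.*

*Proof.* The anchors cut the board into at most $K^*+1$ segments. If a segment has at least $|S||M|$ events, two prefixes of its path have the same last state and the same value. Replace the events between them by passes, and repeat. The types of tuples of anchors do not change. ∎

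The *range* of $\mathcal E$ is the set of values of its paths. Call $z\in M$ *deep* if $z\in MmM$ for every $m$ in the range. Any multiple of a deep element is deep.

**Lemma 10.** *Suppose that $\mathcal E$ is strongly connected. Then its range contains a deep element. Moreover, let a path of deep value $z$ end in $s$, and let a path of value $y$ lead from $s$ to $s'$. Then some path of length less than $|S||M|$ leads from $s'$ to $s$ and has a value $y'$ with $zyy'=z$.*

*Proof.* A path that has a subpath of each value in the range has a deep value.

For the second claim, take a path of value $t$ from $s'$ to the start of the path of value $z$. Put $a=zyt$ and $v=ytz$, so that $az=zv$. This element is in the range, so $z=\alpha az\gamma$ for some $\alpha,\gamma\in M$.

Choose $\omega\ge1$ such that all $\omega$-th powers in $M$ are idempotent. Then $z=(\alpha a)^\omega z\gamma^\omega$, and hence $z=(\alpha a)^\omega z$. So $z=caz=czv$ for some $c$. It follows that $z=c^\omega zv^\omega$, and hence $zv^\omega=z$.

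Thus $y'=tzv^{\omega-1}$ is the value of a suitable path. A shortest suitable path never repeats a pair formed by a state and a value, so its length is less than $|S||M|$. ∎

*Proof of Theorem 6.* We use induction on the size of the range, and then on the number of states. All bounds below are computable, and a loss of a fixed multiple of $\varepsilon$ is enough. If $\mathcal E$ has no action, take $B=0$.

**Case 1: $\mathcal E$ is not strongly connected.** Call an action *risky* if it may leave the strongly connected component of its state. Each risky event does so with probability at least $p$, and this happens fewer than $|S|$ times. So the expected number of risky events is at most $|S|/p$.

Make $\sigma$ pass forever after $\lceil|S|/(p\varepsilon)\rceil$ risky events. This costs at most $\varepsilon$. Every play now has a bounded number of phases, each of which is a single risky event or uses only the non-risky actions of one component. Such a component has fewer states and no larger range. We conclude by (P1), (P2) and Lemma 8.

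**Case 2: $\mathcal E$ is strongly connected.** An *episode* is a part of a play that lasts until the value of its events becomes deep. The identity is not deep, since $\mathcal E$ has a nonempty path. During an episode, call an action *risky* if one of its outcomes would end the episode.

The other actions form an MDP $\mathcal E^-$ on the pairs $(s,m)$, where $m$ is the current, non-deep value of the episode. Its paths are paths of $\mathcal E$ whose values are not deep. By Lemma 10 its range is strictly smaller, so Theorem 6 holds for $\mathcal E^-$.

For a word $w$, let $\psi(w)$ be the set of triples $(s,\xi,s')$ such that some play on $w$ leads from $s$ to $s'$ with profile $\xi$. This defines a morphism to a finite monoid, and $\psi(w)$ determines $\nu(w)$. Give levels to the cuts of the board by Theorem 1. The *height* of an interval is the largest level of its interior cuts, or $0$ if it has none.

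We prove the conclusion of the theorem for intervals of height at most $h$, by a second induction on $h$. An interval of height $0$ has at most one position.

For $h>0$, the interior cuts of level $h$ divide the interval into *pieces*. Every subinterval of a piece has smaller height, so (P3) applies to it. We call the pieces other than the first and last *blocks*. All nonempty concatenations of consecutive blocks have the same image under $\psi$. They therefore have the same image $e$ under $\nu$, and $e$ is idempotent.

Put $N=\lceil K^*/\varepsilon\rceil$. If there are at most $N$ blocks, Lemma 8 concludes. Otherwise let $c$ be the cut at which the last $N$ blocks begin.

*Step 1: rounds.* Starting from the first block, define $N$ consecutive *rounds* of each play. A round consists of an episode, then the rest of the current block, then one more full block. Rounds are cut short at $c$, so the later ones may be empty.

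Choose $N'$ with $N(1-p)^{N'}\le\varepsilon$. Make $\sigma$ pass forever if it is about to play more than $N'$ risky actions in one of these $N$ episodes. A risky event ends its episode with probability at least $p$, so this costs at most $\varepsilon$.

Each round now consists of $2N'+3$ possibly empty phases. They are phases in $\mathcal E^-$, single risky events, and two subintervals of blocks. All are replaceable.

*Step 2: two buffers.* Fix anchors for every play of $\sigma$. They meet at most $K^*$ rounds. So there is a fixed $k\le N$ such that round $k$ contains an anchor with probability at most $\varepsilon$. Likewise, there is a fixed block $\beta$ among the last $N$ that contains an anchor with probability at most $\varepsilon$.

Credit round $k$ and the block $\beta$ with their bare profiles, and everything else with its full profile. When the anchors avoid both, the product of the credits is the profile of the whole play. So this costs at most $2\varepsilon$.

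Cut the play into the first piece, the phases of rounds $1,\dots,k$, the *stretch* from the end of round $k$ to the end of $\beta$, and the remaining pieces. The number of phases is bounded in terms of $N$ and $N'$. By Lemma 8, it remains to show that the stretch is replaceable with an arbitrarily small loss $\eta$.

*Step 3: the stretch.* Put $D=|S||M|$, and choose $R\ge1$ with $(1-p^{D+2b})^R\le\eta$. If the stretch has at most $N+R(D+2)$ blocks, Lemma 8 and (P3) apply.

Otherwise round $k$ ended before $c$. Its events form a path of deep value $z$, which ends in the current state $s$, and its last part is a full block. The credit accumulated so far therefore has the form
$$\xi=\xi^\circ\cdot\{(ae,z)\}$$
for some $\xi^\circ\subseteq\Theta$ and $a\in M'$.

Fix $G$. Among the possible plays of $\sigma$ on the stretch, choose one whose credit gives the highest value of $G$. Say that it leads from $s$ to $s_1$ with profile $\chi$ before $\beta$, and from $s_1$ to $s_2$ with bare profile $\{(e,y_\beta)\}$ on $\beta$.

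By the definition of $\psi$ and Lemma 9, every block has two plays with at most $b$ events:

- one from $s$ to $s_1$, whose profile contains $\chi$;
- one from $s_1$ to $s_2$, whose profile contains $(e,y_\beta)$.

The new strategy makes up to $R$ *tries*, each starting at the beginning of a block. Let $y$ be the value of the events since the start of the stretch. A try first follows the path back to $s$ given by Lemma 10, of value $y'$, with one event per block. It then follows the two plays above on the next two blocks. At the first unwanted outcome, it passes to the end of the current block and the next try begins. After a success, or after $R$ failures, the strategy passes to the end of the stretch.

A try uses at most $D+2$ blocks and $D+2b$ events. Given the past, it succeeds with probability at least $p^{D+2b}$. So the tries fit in the stretch, and one of them succeeds with probability at least $1-\eta$.

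In that case the final state is $s_2$, and the profile $\xi'$ of the stretch contains
$$\{(e^i,yy')\}\cdot\chi\cdot\{(e,y_\beta)\}\cdot\{(e^{i'},1)\}$$
for some $i,i'\ge0$. Since $e$ is idempotent and $zyy'=z$, we obtain
$$\xi\xi'\ \supseteq\ \xi\cdot\chi\cdot\{(e,y_\beta)\}.$$
With probability at least $1-\eta$, the new strategy thus collects at least the best credited outcome of $\sigma$. The stretch is replaceable, and both inductions are complete. ∎

### 4.3. Schedulers that protect the secret

Fix a PTA $\mathcal A$ with clocks $X$ and set of transitions $\Lambda$, a timed automaton $\mathcal N$ with clocks $X'$, and a time bound $T$. Let $\mathit{Acc}$ be the set of complete runs of $\mathcal A$ whose observation belongs to $L(\mathcal N)$.

**Theorem 11.** *Given $\mathcal A,\mathcal N,T$ and a rational $\varepsilon>0$, one can compute an integer $B$ and a rational $v$ such that*
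$$v\le\sup_\sigma\mathbf P_\sigma(\mathit{Acc})\le v+\varepsilon .$$
*The value $v$ is achieved by a scheduler that never takes more than $B$ transitions.*

We first show that acceptance depends on a bounded number of dates. The *units* are the intervals $[i,i+1)$. A *grid* is a finite set $Z\subset[0,1)$ containing $0$. Its *cells* are the points of $Z+\mathbb N$ and the open intervals between consecutive points. A run is *$Z$-aligned* if, whenever a clock is reset in a unit, its last reset in that unit occurs in $Z+\mathbb N$.

The *effect* of a word of $\Gamma^*$ is a set of tuples $(\ell,r,\ell',Y)$, with $r\in\{0,\dots,T-1\}^{X'}$ and $Y\subseteq X'$. A tuple belongs to it if some sequence of transitions of $\mathcal N$ from $\ell$ to $\ell'$ meets three conditions:

- its visible letters spell the word;
- it resets exactly the clocks of $Y$;
- its guards hold when each clock $x$ lies in $(r_x,r_x+1)$ until its first reset, and in $(0,1)$ afterwards.

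Effects are computable, and the effect of a concatenation is determined by the effects of its factors.

Identify two nonempty words of $\Lambda^*$ if they have the same last transition, reset the same clocks, and have visible letters with the same effect. Keep the empty word apart. This is a computable congruence of finite index, and we take $\mu$ to be its quotient morphism.

Let $\rho$ be a run of $\mathcal A$ on $[0,j)$. Its *$Z$-type* consists of $|Z|$ and the following data for each cell in $[0,j)$, in order. For a point, it gives the transition taken there, or $\circ$. For an open cell, it gives the $\mu$-value of the transitions taken in it.

The *stack* of $\rho$ is a word with one *column* for $0$ and one for each other fractional part $z$ of a date of $\rho$, in increasing order. This column lists the transitions, or $\circ$, at $z,z+1,\dots,z+j-1$.

**Lemma 12.**

1. *Every run of $\mathcal A$ is aligned on some grid of size at most $1+T|X|$, and on every grid containing that one. The same holds for $\mathcal N$, with $X'$.*
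2. *The $Z$-type of $\rho$ determines whether $\rho$ is $Z$-aligned. If so, it determines the last location and the cell of the last reset of each clock.*
3. *For $j=T$, the $Z$-type effectively determines whether some complete $Z$-aligned run of $\mathcal N$ has the observation of $\rho$.*
4. *One can build finite automata that read the stack of a run on $[0,T)$ and decide whether the run is complete, and whether it belongs to $\mathit{Acc}$.*

*Proof.* Items 1 and 2 follow from the definitions.

For item 3, consider a $Z$-aligned run of $\mathcal N$ at some date. The last reset of a clock is either in $Z+\mathbb N$, counting time $0$ as a reset, or strictly earlier in the current unit. In both cases the truth of every constraint on this clock is determined by the current cell and the cell of that reset.

Inside an open cell no clock has an integer value when a transition is taken, and hidden transitions can be inserted freely between visible ones. So the possible behaviours of $\mathcal N$ in that cell are exactly those listed by the effect. Alignment depends only on which cells contain resets. It therefore suffices to search, cell by cell, through the locations and the cells of the last resets.

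For item 4, an automaton guesses a grid of size at most $1+T|X|+T|X'|$, whose points lie on columns or between them. It computes the corresponding type and applies items 2 and 3. Item 1 ensures that a suitable grid exists whenever the answer is positive. ∎

Fix budgets $B_j,\dots,B_{T-1}$. For a run $\rho$ on $[0,j)$, let $V_j(\rho)$ be the supremum of the probability of $\mathit{Acc}$ over the continuations from time $j$ that take at most $B_i$ transitions in each unit $[i,i+1)$.

**Lemma 13.** *From the budgets one can compute $K$ with the following property. If each $Z$-type of $\rho$ with $|Z|\le K$ is the $Z'$-type of $\rho'$ for some grid $Z'$, then $V_j(\rho)\le V_j(\rho')$.*

*Proof.* A continuation within the budgets is a finite tree whose size has a computable bound. Choose a grid $Z$ that aligns $\rho$ and contains the fractional parts of all dates in the tree. For each leaf in $\mathit{Acc}$, add points that align one complete run of $\mathcal N$ with the same observation. By Lemma 12(1), $|Z|$ has a computable bound $K$.

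Let $Z'$ give the same type for $\rho'$, and transport the tree by the increasing bijection from $Z$ to $Z'$. By Lemma 12(2), the same guards hold at corresponding nodes and the same leaves are complete. Corresponding leaves have the same probability and the same type. By Lemma 12(3), leaves in $\mathit{Acc}$ are sent to leaves in $\mathit{Acc}$. ∎

*Proof of Theorem 11.* Let $U_j(\rho)$ be defined like $V_j(\rho)$, without budgets. We choose the budgets by downward induction on $j$, so that
$$U_j(\rho)\le V_j(\rho)+(T-j)\varepsilon/T\quad\text{for all }\rho. \tag{1}$$
For $j=T$ this is immediate. Suppose that it holds for $j+1$, and let $K$ be given by Lemma 13 for $V_{j+1}$.

Fix $\rho$ on $[0,j)$ and a scheduler $\sigma$ continuing it. Write $\rho u$ for the run obtained at time $j+1$. Executions with infinitely many transitions fail, so we may truncate $\sigma$ in the unit $[j,j+1)$ at an arbitrarily small loss. Its behaviour in this unit is then a finite tree. It suffices to find $\sigma'$, with a number of transitions in this unit bounded independently of $\rho$ and $\sigma$, such that
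$$\mathbf E_{\sigma'}V_{j+1}(\rho u)\ge\mathbf E_\sigma V_{j+1}(\rho u)-\varepsilon/T. \tag{2}$$

*The board.* Take $0$ and the fractional parts of all dates in $\rho$ and in the tree. Add $K$ further points in each gap between them, and $K$ between the last one and $1$. These points are the positions of the board.

The letter at position $z$ lists the transitions of $\rho$, or $\circ$, at $z,\dots,z+j-1$. It also carries a flag telling whether $z=0$. The morphism $\nu$ applies $\mu$ to each of the $j$ tracks. An event at position $z$ is a transition at date $j+z$.

*The payoff.* Let $f(s,\xi)$ be the largest $V_{j+1}(\rho u)$ over the plays $u$ of $\sigma$ whose profile is contained in $\xi$, or $0$ if there is none. This is a payoff, and it is at least $V_{j+1}(\rho u)$ on each play $u$ of $\sigma$.

It is also at most $V_{j+1}(\rho u')$ on every play $u'$ on the board. To see this, suppose that the profile of a play $u$ of $\sigma$ is contained in that of $u'$. Thanks to the added points, every grid of size at most $K$ gives $\rho u$ the same type as some grid made of board positions. The type of these positions also occurs in $u'$, and its first point is flagged as $0$. So Lemma 13 gives $V_{j+1}(\rho u)\le V_{j+1}(\rho u')$.

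*The MDPs.* Cut the unit at $j$ and at the dates where a clock of $\mathcal A$ would be an integer if it were not reset. This gives at most $2|X|+2$ points and open intervals. On each of them, $\mathcal A$ behaves as an MDP with states $(\ell,Y)$, where $Y$ is the set of clocks reset since time $j$. Indeed, the clocks of $Y$ lie in $(0,1)$ at any later transition in the unit, and the constraints on the other clocks have constant truth values.

Only finitely many MDPs arise, and they can be listed from $\mathcal A$ and $T$. Apply Theorem 6 to each, and Lemma 8 with one phase for each point or interval. This gives (2), with a computable bound $B_j$, and proves (1).

Finally, put $B=\sum_jB_j$, and let $v$ be the optimal probability with at most $B$ transitions. By (1), $v$ is within $\varepsilon$ of the supremum. Runs with at most $B$ transitions have finitely many stacks. The stack determines the possible next stacks, and by Lemma 12(4) it determines membership in $\mathit{Acc}$. Backward induction on these stacks computes $v$ and a scheduler achieving it. ∎

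The value $\mathrm{PP}$ is also robust to the observer's knowledge. Say that an observer *knows* a finite random mixture of schedulers if it accepts only alibis that have positive probability under that mixture.

**Corollary 14.** *The value $\mathrm{PP}(\mathcal A,T)$ can be approximated within any given rational $\varepsilon>0$. It is also the supremum of the protection that finite mixtures of schedulers achieve against an observer who knows them.*

*Proof.* For the first claim, apply Theorem 11 with $\mathcal N$ equal to $\mathcal A$, except that secret locations have the final guard false.

For the second, knowledge can only remove alibis. Conversely, the scheduler of Theorem 11 has finitely many runs. Choose an alibi for each safe one, and a scheduler that produces this alibi with positive probability. Following these schedulers with total probability $\varepsilon$ preserves all the chosen alibis and costs at most $\varepsilon$. (A similar perturbation is used for MDPs in [5].) ∎

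Approximation cannot be replaced by exact comparison.

**Theorem 15.** *It is undecidable whether $\mathrm{PP}(\mathcal A,2)>3/4$, for PTAs with two clocks.*

*Proof.* Let $\mathcal F$ be a PFA. The initial location has the final guard false. A hidden edge at time $0$ leads with probability $1/2$ to a secret component $\mathcal P$, and with probability $1/2$ to a non-secret component $\mathcal N$ with no random choices.

The final guards of $\mathcal P$ are true. As in Theorem 5, it emits a word $w\#$ during $(0,1)$. During $(1,2)$, the scheduler repeatedly chooses a letter $a$, possibly $\#$, with three outcomes:

- With probability $3/8$, the component emits a marked copy $\bar a$ and halts.
- With probability $3/8$, it emits *lose* and halts.
- With probability $1/4$, it emits $a$ and simulates a step of $\mathcal F$ if $a\ne\#$. If $a=\#$, it emits *win* or *lose*, according to whether the current state is accepting, and halts.

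A step with letter $a$ in the second unit is *faithful* if two conditions hold. It occurs exactly one unit after an event labelled $a$. Moreover, either both are the first visible events of their units, or their predecessors are also exactly one unit apart. A sequence of faithful steps repeats $w\#$ from its beginning.

The component $\mathcal N$ accepts the observations of $\mathcal P$ that end in *win*, and those that end in a faithful step $\bar a$. It checks faithfulness by guessing the earlier event and its predecessor, with one clock for each.

Consider a history in which all steps so far are faithful. An unfaithful step leads to a safe run with probability at most $1/4$, and idling with probability $0$. Continuing faithfully gives at least $3/8$. So it is optimal to remain faithful. For $|w|=n$, the probability of a safe run in $\mathcal P$ is then
$$\frac38\sum_{i=0}^n4^{-i}+4^{-(n+1)}\mathcal F(w)=\frac12+4^{-(n+1)}\Big(\mathcal F(w)-\frac12\Big).$$

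In $\mathcal N$, the scheduler can surely produce a complete run, which is its own alibi. Hence $\mathrm{PP}>3/4$ exactly when $\mathcal F(w)>1/2$ for some $w$. ∎

### 4.4. Almost-sure problems

**Theorem 16.** *Almost-sure opacity, almost-sure disclosure and almost-sure protection are decidable for all PTAs and time bounds.*

*Proof.* Fix a target, $\mathit{Leak}$ or $\mathit{Safe}$, and a winning mode, almost-sure or positive. Let $\mathit{Win}_j$ be the set of runs on $[0,j)$ from which some scheduler reaches the target in this mode. We build, by downward induction on $j$, a finite automaton that decides membership in $\mathit{Win}_j$ from the stack. For $j=T$ this is Lemma 12(4).

Let $\mathcal D$ be a deterministic automaton for $\mathit{Win}_{j+1}$. A run $\rho$ belongs to $\mathit{Win}_j$ exactly when some scheduler, in the given mode, takes finitely many transitions in the next unit and reaches $\mathit{Win}_{j+1}$.

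The *places* of $\rho$ are the columns of its stack and the gaps after them. Annotate each place with the clock constraints that would hold there in the next unit if no clock were reset. This annotation depends only on the unit and column of the last reset of each clock. A finite automaton can therefore guess and verify it.

The next unit is now a finite MDP. Its state consists of a place, a location, the set of clocks reset in the unit, and a state of $\mathcal D$. At a column, the scheduler takes one edge or passes, and $\mathcal D$ reads the extended column. In a gap, the scheduler may take any number of edges before moving on, and each creates a new column for $\mathcal D$. The goal is to leave the last gap with $\mathcal D$ accepting.

The winning states at a place are obtained from those at the next place by solving a qualitative reachability problem in a finite MDP. That problem depends only on the annotation and, for a column, on its letter. Reading the stack from right to left, a finite automaton can thus compute the winning states at the first place. This gives an automaton for $\mathit{Win}_j$.

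It remains to test whether the empty run belongs to $\mathit{Win}_0$. Almost-sure opacity holds exactly when $\mathit{Leak}$ cannot be reached in the positive mode. ∎

## 5. Conclusion

For PTAs whose schedulers have complete observation, a time bound makes the two almost-sure problems of [4] decidable and leaves its other three problems undecidable. A quantitative algorithm exists on the designer's side: the best protection can be approximated to any precision and realised with a computable number of transitions.

Several questions remain. We give no complexity bounds, and the bound obtained from the nested inductions of Theorem 6 is very large. We do not know whether $\mathrm{PP}=1$ is decidable. Schedulers with partial observation, and the monotonic hybrid automata of [6], are not covered by our proofs.
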